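# The Margin Bound via Geometric Complexity: A Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Munn, Dherin and Gonzalvo state a multiclass margin bound that holds uniformly over networks of bounded geometric complexity whenever the input distribution satisfies a Poincaré inequality. We set out to simplify its proof. **No proof at full strength is possible, because the statement is false.** In input dimension $d\ge2$ we refute it for every data distribution whose inputs have a density, and we also give a counterexample for $d=1$.

We then prove what can be recovered. For a network fixed before sampling, the inequality has a three-line proof and needs no complexity term. A uniform bound holds in every dimension if training margins are measured after local averaging. For $d=1$ the original hypotheses give a uniform bound with a square root in the complexity term, and this order is optimal. None of the proofs uses covering numbers or chaining.

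## 1. Introduction

A margin bound limits the test error of a classifier by its training margins and a measure of its complexity. For neural networks that measure usually depends on the weights and the architecture, as in Bartlett et al. (2017). The geometric complexity $\mathrm{GC}(f,\mu)=\mathbb E_\mu\|\nabla f\|_F^2$ of Dherin et al. (2022) depends only on the function $f$ and the input distribution $\mu$, which makes it an attractive alternative.

Theorem 1.1 of Munn et al. (2024) asserts the following. The notation is recalled in Section 3.

**Claim.** *Let $S$ be an i.i.d. sample of size $m$ from $\mathbb R^d\times\{1,\dots,k\}$ whose input distribution $\mu$ satisfies the Poincaré inequality with constant $\rho$. For $a_1,a_2>0$ put*
$$\mathcal F=\{f:\mathbb R^d\to\mathbb R^k \mid \mathrm{GC}(f,\mu)\le a_1,\ \|\mathbb E_\mu f\|\le a_2\},\qquad \tilde C=a_2+\sqrt{a_1\rho/\delta}.$$
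*With probability at least $1-\delta$, all $\gamma>0$ and all networks $f\in\mathcal F$ satisfy*
$$\mathcal R(f)\le\widehat{\mathcal R}_{S,\gamma}(f)+\frac{36\tilde C\sqrt{k\pi}}{\gamma m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{1}$$

Here $\mathcal R$ is the test error and $\widehat{\mathcal R}_{S,\gamma}$ is the fraction of training points with margin at most $\gamma$. The printed statement has $\arg\min$ for $\arg\max$ and writes the margin in its binary form. We use the multiclass definitions from its proof. The failure does not depend on these misprints (Section 4.2).

### 1.1 Contributions

- We disprove the Claim for $d\ge2$ (Theorem 1.1) and for $d=1$ (Proposition 4.4), and locate the errors in its proof (Section 3.4).
- We prove two weaker statements in every dimension. One is (1) for a network independent of the sample (Proposition 4.1). The other is a uniform bound with locally averaged margins (Proposition 4.2).
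- For $d=1$ we find the correct uniform bound under the original hypotheses (Theorem 1.2).

The two theorems are as follows. Throughout, $k\ge2$, $0<\delta<1$, and $\mu$ has a density, as in Munn et al. (2024).

**Theorem 1.1.** *Let $d\ge2$. Almost surely, for all $a_1,a_2,\gamma,\varepsilon>0$, there is a ReLU network $f\in\mathcal F$ with two hidden layers such that*
$$\widehat{\mathcal R}_{S,\gamma}(f)=0\qquad\text{and}\qquad \mathcal R(f)\ge1-\min_c\mathbb P[y=c]-\varepsilon\ge1-\frac1k-\varepsilon.$$

The last two terms of (1) tend to zero as $m\to\infty$. So for large $m$, the event in the Claim has probability zero.

For example, let $\mu$ be the standard Gaussian on $\mathbb R^2$, for which $\rho=1$. Take $k=2$, $y\equiv1$, $a_1=a_2=\gamma=1$, $\delta=1/4$ and $m=10^4$. Theorem 1.1 gives a network with test error at least $0.99$ for which the right side of (1) is below $0.06$.

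**Theorem 1.2.** *Let $d=1$ and let $\mu$ satisfy the Poincaré inequality with constant $\rho$. With probability at least $1-\delta$, all $\gamma>0$ and all networks $f:\mathbb R\to\mathbb R^k$ satisfy*
$$\mathcal R(f)\le\widehat{\mathcal R}_{S,\gamma}(f)+30\sqrt{\frac{\sqrt{\rho\,\mathrm{GC}(f,\mu)}}{\gamma m}}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

For $f\in\mathcal F$ the middle term is at most $30\sqrt{\tilde C/(\gamma m)}$. The bound does not depend on $k$ and needs no condition on $\mathbb E_\mu f$.

## 2. Related Work

**Interpolation with small Dirichlet energy.** The mechanism behind Theorem 1.1 is classical: points have zero capacity in dimension at least two. Nadler et al. (2009) used narrow spikes to show that Laplacian regularization degenerates for $d\ge2$, in contrast to $d=1$. Our counterexample is their idea, realized by a ReLU network. Karakasis and Sidiropoulos (2026) find interpolants of exponentially small energy among tensor-product splines. They cite the Claim and question whether Dirichlet energy is a universal proxy for generalization. We know of no earlier explicit refutation of the Claim.

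**Poincaré inequalities on the line.** Lemma 3.1 is an integrated form of the necessary condition of Muckenhoupt (1972), and we prove it with his test function. The related integral $\int F(1-F)/p$, for distribution function $F$ and density $p$, is central to the work of Bobkov and Ledoux (2019) on empirical measures.

**Generalization bounds.** The ramp loss and the union bound over margins are standard; see Koltchinskii and Panchenko (2002). Bounding a supremum by Cauchy–Schwarz and a second moment is the usual argument for kernel classes (Bartlett and Mendelson, 2002). Fixed partitions of the input space are used by Xu and Mannor (2012), among others. Ashlagi et al. (2020) prove generalization bounds for a different notion of average smoothness.

## 3. Background and Notation

### 3.1 Preliminaries

The sample is $S=\{(x_i,y_i)\}_{i=1}^m$, and $(x,y)$ is an independent pair with the same law. The density of $\mu$ is $p$. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_k$ for the standard basis, and $t_+=\max(t,0)$. In our upper bounds, a *network* may be any locally Lipschitz map.

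The margin of $v\in\mathbb R^k$ at the label $c$ is
$$\mathcal M(v,c)=\min_{j\ne c}(v_c-v_j).$$
It is $\sqrt2$-Lipschitz in $v$, and it is positive for at most one $c$. With ties broken by any fixed rule, set
$$\mathcal R(f)=\mathbb P[\arg\max\nolimits_j f(x)_j\ne y],\qquad \widehat{\mathcal R}_{S,\gamma}(f)=\frac1m\#\{i:\mathcal M(f(x_i),y_i)\le\gamma\}.$$

For a bounded map $h:\mathbb R^d\to\mathbb R^k$ and a measurable set $A$, define
$$\Delta(h)=\frac1m\sum_i h_{y_i}(x_i)-\mathbb E\,h_y(x),\qquad W(A)=\frac1m\sum_i\mathbf 1_A(x_i)e_{y_i}-\mathbb E[\mathbf 1_A(x)e_y].$$
For $v\in\mathbb R^k$ we have
$$\Delta(v\mathbf 1_A)=\langle v,W(A)\rangle,\qquad \mathbb E\|W(A)\|^2\le\frac{\mu(A)}m.\tag{2}$$
The inequality holds because the variances of independent vectors add.

We use the inequality of McDiarmid (1989), which extends Hoeffding's. Suppose a function $G$ of $m$ independent variables changes by at most $1/m$ when one variable is changed. Then for $t>0$, each of the events $G-\mathbb EG\ge t$ and $G-\mathbb EG\le-t$ has probability at most $e^{-2mt^2}$.

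### 3.2 The Poincaré Inequality

We say that $\mu$ satisfies $\mathrm{PI}(\rho)$ if every locally Lipschitz $u:\mathbb R^d\to\mathbb R$ obeys
$$\operatorname{Var}_\mu(u)=\frac12\iint(u(x)-u(x'))^2\,d\mu(x)\,d\mu(x')\le\rho\int\|\nabla u\|^2d\mu.$$

When $d=1$, let $F$ be the distribution function of $\mu$. Put $Q=2\min(F,1-F)$, and let $J=\{Q>0\}$, an open interval of full measure. Theorem 1.2 uses the Poincaré inequality only through the next lemma, proved in Appendix A.

**Lemma 3.1.** *If $d=1$ and $\mu$ satisfies $\mathrm{PI}(\rho)$, then $p>0$ almost everywhere on $J$, and*
$$\int_J \frac{Q(t)^{3/2}}{p(t)}\,dt\le24\rho.$$

### 3.3 Geometric Complexity

A locally Lipschitz map is differentiable almost everywhere, so $\mathrm{GC}(f,\mu)=\int\|\nabla f\|_F^2\,d\mu$ is well defined. When it is finite, applying $\mathrm{PI}(\rho)$ to each coordinate gives
$$\mathbb E_\mu\|f-\mathbb E_\mu f\|^2\le\rho\,\mathrm{GC}(f,\mu).\tag{3}$$

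### 3.4 Covering Numbers

The published proof of the Claim rests on covering estimates, Lemmas 4.1 and 4.3 of Munn et al. (2024). The argument has two errors.

First, Chebyshev's inequality and (3) show that each $f\in\mathcal F$ satisfies $\|f(x)\|\le\tilde C$ outside a set of measure at most $\delta$. This set depends on $f$, but the bound is then applied to all $f$ and all sample points at once.

Second, the argument covers a ball of individual values $f(x_i)$ in $\mathbb R^k$. Dudley's entropy integral requires a cover of the vectors $(f(x_1),\dots,f(x_m))$ in $\mathbb R^{mk}$. Section 4.2 shows that for $d\ge2$ these vectors fill all of $\mathbb R^{mk}$, so the covering numbers are infinite.

## 4. Main Results

We proceed in three steps. **Step 1** proves the bounds that hold in every dimension. **Step 2** shows that for $d\ge2$ the geometric complexity places no restriction on the values of a network at the sample points. **Step 3** shows that for $d=1$ it does restrict them, through the fundamental theorem of calculus.

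### 4.1 Bounds in every dimension

If the quantifiers in the Claim are exchanged, so that $f$ is chosen before the sample, then (1) holds without its complexity term and without the Poincaré inequality.

**Proposition 4.1.** *Let $f$ be fixed independently of $S$. With probability at least $1-\delta$, all $\gamma>0$ satisfy*
$$\mathcal R(f)\le\widehat{\mathcal R}_{S,\gamma}(f)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* The fraction $G$ of misclassified sample points has mean $\mathcal R(f)$. By McDiarmid's inequality, $\mathcal R(f)\le G+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. A misclassified point has margin at most $0$, so $G\le\widehat{\mathcal R}_{S,\gamma}(f)$ for every $\gamma>0$. ∎

This says nothing about a network trained on $S$. The next bound does apply to such networks.

**Proposition 4.2.** *Fix a partition $A_1,\dots,A_N$ of $\mathbb R^d$ into sets of positive measure such that each $\mu(\cdot\mid A_j)$ satisfies $\mathrm{PI}(\rho)$. Let $\bar f$ equal $\mathbb E_\mu[f\mid A_j]$ on $A_j$. With probability at least $1-\delta$, all $\gamma>0$ and all networks with $\mathrm{GC}(f,\mu)<\infty$ satisfy*
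$$\mathcal R(f)\le\widehat{\mathcal R}_{S,\gamma}(\bar f)+\frac{2\rho\,\mathrm{GC}(f,\mu)}{\gamma^2}+\sqrt{\frac Nm}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* Applying (3) on each cell gives $\mathbb E\|f-\bar f\|^2\le\rho\,\mathrm{GC}(f,\mu)$. If $f$ misclassifies $(x,y)$, then either $\mathcal M(\bar f(x),y)\le\gamma$ or $\|f(x)-\bar f(x)\|>\gamma/\sqrt2$. By Markov's inequality, the second event has probability at most $2\rho\,\mathrm{GC}(f,\mu)/\gamma^2$.

The first event has probability $\widehat{\mathcal R}_{S,\gamma}(\bar f)+\Delta(h)$, where $h_c(x)=\mathbf 1[\mathcal M(\bar f(x),c)>\gamma]$. This $h$ is constant on each cell, with values in $\{0,e_1,\dots,e_k\}$. Let $G$ be the maximum of $\Delta$ over all such maps. By (2),
$$\mathbb EG\le\sum_j\mathbb E\|W(A_j)\|\le\sum_j\sqrt{\mu(A_j)/m}\le\sqrt{N/m}.$$
McDiarmid's inequality applied to $G$ finishes the proof. ∎

The case $N=1$ needs only the hypothesis of the Claim, but then $\bar f$ is constant. For the uniform measure on $[0,1]^d$ cut into $N=n^d$ equal cubes, one may take $\rho=(\pi n)^{-2}$.

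### 4.2 The case $d\ge2$

We take a network that predicts a constant label and add a narrow spike at each training point.

*Proof of Theorem 1.1.* By the Lebesgue differentiation theorem, $t^{-d}\mu\{x':\|x'-x\|\le t\}$ has a finite limit as $t\to0$ for almost every $x$. Since $d\ge2$ and $\|\cdot\|\le\|\cdot\|_1$, almost surely there is a finite $C=C(S)$ with
$$\mu\{x:\|x-x_i\|_1\le t\}\le Ct^2\qquad\text{for all } i \text{ and all } t>0.$$
Almost surely the $x_i$ are also distinct. Fix such a sample.

Let $\phi(t)=(2-t)_+-(1-t)_+$, which equals $1$ for $t\le1$ and $0$ for $t\ge2$. For an integer $N\ge1$ define
$$\psi_i(x)=\frac1N\sum_{j=N+1}^{2N}\phi\big(2^j\|x-x_i\|_1\big).$$
Then $0\le\psi_i\le1$, with $\psi_i=1$ near $x_i$ and $\psi_i=0$ where $\|x-x_i\|_1\ge2^{-N}$.

The gradient of the $j$-th summand vanishes outside the shell $2^{-j}\le\|x-x_i\|_1\le2^{1-j}$. On that shell its squared norm is $d\,4^j$ almost everywhere. The shell has measure at most $4C\,4^{-j}$, and different shells meet in null sets. Hence
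$$\mathrm{GC}(\psi_i,\mu)\le 4Cd/N.$$

Let $c$ be a least likely label and put
$$f=\frac\gamma N e_c+3\gamma\sum_{i=1}^m\psi_i\,e_{y_i}.$$
Since $|t|=t_++(-t)_+$, this is a ReLU network with two hidden layers. For large $N$ the supports of the $\psi_i$ are disjoint. Every training margin is then at least $2\gamma$, so $\widehat{\mathcal R}_{S,\gamma}(f)=0$.

The union $U$ of the supports has $\mu(U)\le Cm4^{-N}$, and $f$ predicts $c$ outside $U$. Therefore
$$\mathrm{GC}(f,\mu)\le\frac{36\gamma^2Cdm}{N},\qquad \|\mathbb E_\mu f\|\le\frac\gamma N+3\gamma\mu(U),\qquad \mathcal R(f)\ge1-\mathbb P[y=c]-\mu(U).$$
All the requirements hold once $N$ is large enough. ∎

The same estimates put $\sum_i\psi_iv_i$ in $\mathcal F$ for any $v_1,\dots,v_m\in\mathbb R^k$ and large $N$. This map takes the value $v_i$ at $x_i$, which proves the assertion in Section 3.4.

The counterexample also applies to other readings of the Claim.

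- **The printed $\arg\min$.** If the labels are uniform and independent of $x$, every prediction rule has error $1-1/k$.
- **The ramp loss.** Munn et al. also use a ramp version of $\widehat{\mathcal R}_{S,\gamma}$. It vanishes on our networks too.
- **Binary labels.** For $k=2$, the scalar network $f_1-f_2$ refutes their binary statement, Theorem 4.2.
- **Differentiability.** A smooth cutoff $\phi$ and the Euclidean norm give $C^\infty$ examples by the same calculation.
- **Empirical geometric complexity.** The Jacobian of $f$ is zero at every training point.
- **A fixed architecture.** Fix $m,a_1,a_2,\gamma,\varepsilon$. Almost surely all large $N$ work, so an $N$ chosen before sampling works with probability as close to one as desired.

### 4.3 The case $d=1$

The following lemma takes the place of the covering estimate. Its proof splits a map into a step function and an integral of its derivative, and applies (2) to both parts.

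**Lemma 4.3.** *Let $d=1$, let $\mu$ satisfy $\mathrm{PI}(\rho)$, and let $K>0$. Let $\mathcal H_K$ consist of the locally Lipschitz maps $h:\mathbb R\to[0,1]^k$ with $\|h(x)\|\le1$ for all $x$ and $\rho\,\mathrm{GC}(h,\mu)\le2K^2$. Then*
$$\mathbb E\sup_{h\in\mathcal H_K}\Delta(h)\le\frac{1+11\sqrt K}{\sqrt m}.$$

*Proof.* The supremum is lower semicontinuous in the sample, hence measurable. Choose increasing points $z_j$, $j\in\mathbb Z$, with
$$Q(z_j)=(1+|j|/K)^{-2}.$$
In particular $z_0$ is a median. For $t\in J$ with $t>z_0$, let $B_t=[t,z)$, where $z$ is the first grid point strictly to the right of $t$. For $t\in J$ with $t<z_0$, let $B_t=(z,t]$, where $z$ is the first grid point strictly to the left.

In both cases $s=Q(t)^{-1/2}$ and $s'=Q(z)^{-1/2}$ satisfy $s\le s'\le s+1/K$. So
$$\mu(B_t)=\tfrac12\big(s^{-2}-(s')^{-2}\big)\le \frac{s^{-3}}K=\frac{Q(t)^{3/2}}K.$$

The intervals $I_0=(z_{-1},z_1)$ and $I_j=B_{z_j}$ for $j\ne0$ partition $J$. The last display and Lemma 3.1 give
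$$\sum_j\sqrt{\mu(I_j)}\le1+\frac2{\sqrt K}\sum_{j\ge1}\Big(1+\frac jK\Big)^{-3/2}\le1+4\sqrt K,\qquad \int_J\frac{\mu(B_t)}{p(t)}\,dt\le\frac{24\rho}K.\tag{4}$$

For $x\in I_j$ we have $h(x)=h(z_j)+\int_{z_j}^xh'(t)\,dt$. Equivalently, for all $x\in J$,
$$h(x)=\sum_jh(z_j)\mathbf 1_{I_j}(x)+\int_J\operatorname{sgn}(t-z_0)\,h'(t)\,\mathbf 1_{B_t}(x)\,dt.$$
Cauchy–Schwarz, (4) and $\mu(B_t)\le1$ show that $\int_J\|h'(t)\|\,\mu(B_t)\,dt<\infty$. By Fubini's theorem we may therefore apply $\Delta$ under the integral. Using (2) and Cauchy–Schwarz, every $h\in\mathcal H_K$ satisfies
$$\Delta(h)\le\sum_j\|W(I_j)\|+\sqrt{\frac{2K^2}{\rho}}\left(\int_J\frac{\|W(B_t)\|^2}{p(t)}\,dt\right)^{1/2}.$$
The right side does not depend on $h$. By Jensen's inequality, (2) and (4), its expectation is at most $(1+4\sqrt K+\sqrt{48K})/\sqrt m$. Finally, $4+\sqrt{48}<11$. ∎

Theorem 1.2 follows by applying the lemma to the clipped margins of $f$; see Appendix B. The next result, proved in Appendix C, shows that its square root is necessary.

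**Proposition 4.4.** *Let $n\ge1$ and $m\ge5n$ be integers, and put $\gamma=1/(6n)$. Let $\mu$ be uniform on $[0,1]$, which satisfies $\mathrm{PI}(1)$. There is a deterministic labelling for which, with probability at least $1-e^{-n/200}$, some $1$-Lipschitz ReLU network $f$ with one hidden layer and $\sup_x\|f(x)\|\le1$ satisfies*
$$\mathcal R(f)-\widehat{\mathcal R}_{S,\gamma}(f)\ge\frac1{20}\sqrt{\frac nm}\ge\frac1{50\sqrt{\gamma m}}.$$

These networks lie in $\mathcal F$ with $a_1=a_2=\rho=1$. For $m=n^2$ their gap is at least $1/(20\sqrt n)$, whereas (1) allows only $O(1/n)$ for fixed $k$ and $\delta$. So the Claim also fails for $d=1$, even for $1$-Lipschitz networks.

For large $n$ the term of order $m^{-1/2}$ is negligible next to $\sqrt{n/m}$. The complexity term of Theorem 1.2 is therefore optimal up to a constant factor, in the worst case over data distributions.

## 5. Discussion and Conclusion

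The Poincaré inequality controls a network at a fresh random point. A uniform margin bound needs control at the training points, which the network has already seen. For $d\ge2$ bounded geometric complexity gives no such control, and no change of constants or rate repairs the Claim. For $d=1$ it gives the rate of Theorem 1.2 and no better.

These results do not contradict the correlation that Munn et al. observe between geometric complexity and generalization in trained networks. They show that an explanation needs a further ingredient, such as a restriction on the architecture, a property of the training algorithm, or local averaging. Our averaging bound uses $n^d$ cells on the cube, so it does not supply that explanation in high dimension.

## References

- Ashlagi, Y., Gottlieb, L.-A., and Kontorovich, A. Functions with average smoothness: structure, algorithms, and learning. arXiv:2007.06283, 2020.
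- Bartlett, P. L., Foster, D. J., and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261(1259), 2019.
- Dherin, B., Munn, M., Rosca, M., and Barrett, D. G. T. Why neural networks find simple solutions: the many regularizers of geometric complexity. *NeurIPS*, 2022.
- Karakasis, P. A. and Sidiropoulos, N. D. Penalizing localized Dirichlet energies in low rank tensor products. arXiv:2601.14173, 2026.
- Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30, 2002.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
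- Muckenhoupt, B. Hardy's inequality with weights. *Studia Mathematica* 44, 1972.
- Munn, M., Dherin, B., and Gonzalvo, J. A margin-based multiclass generalization bound via geometric complexity. arXiv:2405.18590, 2024.
- Nadler, B., Srebro, N., and Zhou, X. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NeurIPS*, 2009.
- Xu, H. and Mannor, S. Robustness and generalization. *Machine Learning* 86, 2012.

## Appendix A. Proof of Lemma 3.1

Fix $0<\tau<1$ and a median $z_0$. The set $\{Q\ge\tau\}$ is an interval $[a,b]$ with $a<z_0<b$ and $F(a)=1-F(b)=\tau/2$. For $\eta>0$ define
$$u(x)=\int_{-\infty}^x\frac{\mathbf 1_{[z_0,b]}(t)}{p(t)+\eta}\,dt,\qquad r=u(b)>0.$$
The function $u$ is Lipschitz. It equals $0$ on $(-\infty,z_0]$, which has measure $1/2$. It equals $r$ on $[b,\infty)$, which has measure $\tau/2$. Hence
$$\frac{\tau r^2}4\le\operatorname{Var}_\mu(u)\le\rho\int_{z_0}^b\frac{p}{(p+\eta)^2}\,dt\le\rho r.$$

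Thus $r\le4\rho/\tau$, and letting $\eta\downarrow0$ gives $\int_{z_0}^b dt/p\le4\rho/\tau$. The same argument applies to $[a,z_0]$, so
$$\int_{\{Q\ge\tau\}}\frac{dt}{p(t)}\le\frac{8\rho}\tau.$$
In particular $p>0$ almost everywhere on $J$. By Tonelli's theorem,
$$\int_J\frac{Q^{3/2}}p\,dt=\int_0^1\frac32\sqrt\tau\int_{\{Q\ge\tau\}}\frac{dt}{p(t)}\,d\tau\le12\rho\int_0^1\frac{d\tau}{\sqrt\tau}=24\rho.\qquad∎$$

## Appendix B. Proof of Theorem 1.2

Put $L=\sqrt{\tfrac12\log(2/\delta)}$ and $L_0=\sqrt{\tfrac12\log2}$. Then $L\ge L_0$ and $0.588<L_0<0.589$.

For each integer $\ell\ge1$, apply Lemma 4.3 with $K_\ell=(\ell/64)^2$, and then McDiarmid's inequality with failure probability $2^{-\ell}\delta$. With probability at least $1-\delta$, for all $\ell$,
$$\sqrt m\sup_{h\in\mathcal H_{K_\ell}}\Delta(h)\le1+\frac{11\ell}{64}+\sqrt{L^2+(\ell-1)L_0^2}\le1+\frac{11\ell}{64}+L+\frac{(\ell-1)L_0}2.\tag{5}$$

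Assume (5). Take any $\gamma>0$ and any network $f$. We may suppose that $\kappa=\sqrt{\rho\,\mathrm{GC}(f,\mu)}/\gamma$ is finite. Define
$$h_c(x)=\min\big\{1,\ \mathcal M(f(x),c)_+/\gamma\big\},\qquad c=1,\dots,k.$$
We have $h_y(x)=0$ when $(x,y)$ is misclassified, and $h_y(x)=1$ when its margin exceeds $\gamma$. Therefore
$$\mathcal R(f)-\widehat{\mathcal R}_{S,\gamma}(f)\le\Delta(h).$$

At each point at most one coordinate of $h$ is nonzero, so $\|h(x)\|\le1$. A coordinate that vanishes is at its minimum, so its derivative there is zero if it exists. The remaining coordinate is a $(\sqrt2/\gamma)$-Lipschitz function of $f$. Thus $\|h'\|\le\sqrt2\,\|f'\|/\gamma$ almost everywhere, and $\rho\,\mathrm{GC}(h,\mu)\le2\kappa^2$.

It follows that $h\in\mathcal H_{K_\ell}$ for $\ell=\lfloor64\sqrt\kappa\rfloor+1$. Since $\ell-1\le64\sqrt\kappa$, inequality (5) gives
$$\sqrt m\,\Delta(h)\le\frac{75}{64}+L+(11+32L_0)\sqrt\kappa\le3L+30\sqrt\kappa,$$
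where we used $75/64<2L_0\le2L$. Dividing by $\sqrt m$ proves the theorem. ∎

## Appendix C. Proof of Proposition 4.4

The uniform measure satisfies $\mathrm{PI}(1)$ because $(u(x)-u(x'))^2\le\int_0^1(u')^2\,dt$ for $x,x'\in[0,1]$.

**The construction.** Split $[0,1]$ into the blocks $[j/n,(j+1)/n]$ for $0\le j<n$. Give label $1$ to the middle third $T_j$ of each block, and label $2$ to all other points. Put
$$Z_j=\#\{i:x_i\in T_j\}-\frac m{3n}.$$

Define two piecewise linear functions on $[0,3]$ by their vertices:
$$\phi_+:\ (0,0),\,(1,2),\,(2,2),\,(3,0);\qquad \phi_-:\ (0,0),\,(\tfrac12,1),\,(\tfrac32,-1),\,(\tfrac52,1),\,(3,0).$$
Both are $2$-Lipschitz and positive on $(0,1)\cup(2,3)$. On $(1,2)$ we have $\phi_+=2$ and $\phi_-<0$.

On block $j$ set $f(x)=\gamma\,\phi_\pm(3nx-3j)\,e_1$, using $\phi_+$ exactly when $Z_j>0$. Set $f=0$ outside $[0,1]$. This map is continuous and piecewise linear, so it is a ReLU network with one hidden layer. Its Lipschitz constant is $6n\gamma=1$, and $\|f(x)\|\le2\gamma\le1$.

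Apart from finitely many points of $[0,1]$, the margin is $2\gamma$ on those $T_j$ with $Z_j>0$ and negative elsewhere. So almost surely
$$\mathcal R(f)-\widehat{\mathcal R}_{S,\gamma}(f)=G:=\frac1m\sum_j(Z_j)_+.$$

**The size of the gap.** Each $Z_j$ is a sum of independent centred variables bounded by $1$ in absolute value. Its variance is
$$\sigma^2=\frac m{3n}\Big(1-\frac1{3n}\Big)\ge\frac{2m}{9n}\ge1.$$
Expanding the fourth power gives $\mathbb EZ_j^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\sigma^2\le(\mathbb E|Z_j|)^{2/3}(\mathbb EZ_j^4)^{1/3}$, so $\mathbb E|Z_j|\ge\sigma/2$. Since $Z_j$ is centred, $\mathbb E(Z_j)_+\ge\sigma/4$. Hence
$$\mathbb EG\ge\frac{n\sigma}{4m}\ge\frac{\sqrt2}{12}\sqrt{\frac nm}\ge\frac1{10}\sqrt{\frac nm}.$$

Moving one sample point lowers at most one $Z_j$ by $1$ and raises at most one by $1$. It therefore changes $G$ by at most $1/m$. McDiarmid's inequality with $t=\frac1{20}\sqrt{n/m}$ shows that $G\ge\frac1{20}\sqrt{n/m}$ with probability at least $1-e^{-n/200}$. The last inequality of the proposition follows from $n=1/(6\gamma)$ and $20\sqrt6<50$. ∎
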